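\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\hint}[2]{\\ #1 & \qquad\{\ \mbox{#2}\ \}\\ &}
\newcommand{\sel}{\mathit{sel}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\Step}[1]{\par\smallskip\noindent\textsc{#1.}~}

\title{On shorter closed forms for the least fixpoint of\\ monotonic boolean equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives two ways to express the least fixpoint of monotonic
boolean equations as an acyclic circuit, in which negation is allowed.
If the equations consist of $m$ binary conjunctions and disjunctions,
then $O(m^2/\log\log m)$ gates suffice, which improves the quadratic
bound obtained by iteration. If they consist of $m$ arbitrary binary
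gates and their dependency graph has directed pathwidth $k$, then
$O((k+1)\,m\log^2 m)$ gates suffice. As a consequence, if the Pruned
Closed Form of Kuncak and Leino, written without sharing, has at most
$P$ function applications per component, it can be replaced by a
circuit with $O(m\log^3 m\,\log 2P)$ gates.
\end{abstract}

\section{Introduction}

Program analyses, logic programs, and circuits with feedback all define
their results as least solutions of monotonic boolean equations. When
the equations contain parameters or uninterpreted functions, the
solution cannot simply be calculated. One asks instead for a
\emph{closed form}: an expression without recursion, which can be handed
to a tool such as a SAT solver. This paper is about how short that
expression can be.

We first recall the two closed forms studied by Kuncak and
Leino~\cite{KL}. Take $n$ equations $x_i=f_i(x_1,\ldots,x_n)$ whose
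right-hand sides have $m$ gates in all, and let $F=(f_1,\ldots,f_n)$.
The \emph{Expanded Closed Form} is $F^n(0,\ldots,0)$. With common
subexpressions shared, it has $n^2$ function applications and $nm$
gates. The \emph{Pruned Closed Form} unfolds the equations from the top
and writes $0$ wherever $f_i$ would be nested inside $f_i$. For $n=2$
it is
\[
  \bigl(\; f_1(0,f_2(0,0)),\;\; f_2(f_1(0,0),0)\;\bigr).
\]
The main theorem of~\cite{KL} says that this expression, too, equals the
least fixpoint. It is short for some systems whose loops are local.

It can also be very long for systems with little feedback. For example,
let $n=5q+2$, and let $f_i$ read $x_{i-1}$, $x_{i-2}$, and $x_{i-3}$,
with indices modulo $n$. Descend in the Pruned Closed Form from $f_n$ to
$f_2$ by $q$ pairs of steps, each pair lowering the index by $2$ and by
$3$ in either order. No two enclosing functions have consecutive
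indices, so the subexpression reached mentions exactly the functions
that do not enclose it. Hence there are at least $2^q$ different
subexpressions, and sharing does not help. Yet only three unknowns are
read before they are defined.

We improve on both closed forms by allowing boolean connectives,
including negation. With connectives, an expression can let the values
computed so far decide which equation is evaluated next. We prove three
bounds.
\begin{itemize}
\item If the right-hand sides use only $\wedge$ and $\vee$, there is a
  closed form with $O(m^2/\log\log m)$ gates. Nothing is assumed about
  the dependencies.
\item If, at every point in the list of equations, at most $k$ unknowns
  have been read but not yet defined, there is a closed form with
  $O((k+1)\,m\log^2 m)$ gates.
\item If every component of the Pruned Closed Form, written as a tree,
  has at most $P$ applications, there is a closed form with
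  $O(m\log^3 m\,\log 2P)$ gates.
\end{itemize}
The last bound depends only logarithmically on the size of the Pruned
Closed Form. In particular, it is nearly linear whenever that tree has
polynomial size.

The bounds also apply to uninterpreted functions with a bounded number
of arguments. There, the $n^2$ applications of the Expanded Closed Form
can always be replaced by $O(n)$ applications and $O(n^2/\log\log n)$
connectives. The number of connectives drops to $O(n^{3/2}\log^2 n)$ for
planar dependencies, and to $O(n\log^2 n)$ in the example above.

As far as we know, the first bound is the first of order $o(m^2)$ for
removing the cycles from an arbitrary circuit of $\wedge$ and $\vee$
gates. Its interest is asymptotic: the gain appears only for enormous
$m$, and it improves on $nm$ only when $m/n=o(\log\log m)$. We do not
claim that any of the bounds is optimal.

\section{Using tables and concentrators}

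In this section, we state two known constructions and sketch how we use
them. A \emph{circuit} is acyclic, each of its gates computes some
boolean function of two operands, and its size is its number of gates.
In other words, it is a nest of \textbf{let} expressions. Logarithms are
to base $2$.

The first construction is due to Lupanov~\cite{Lupanov}.

\begin{lemma}\label{lem:table}
Given $\beta$ wires and an integer $t\geq1$, any $A$ disjunctions of
subsets of the wires can be computed with
$\lceil\beta/t\rceil\,(2^t+A)$ gates.
\end{lemma}
\begin{proof}
Divide the wires into $\lceil\beta/t\rceil$ groups of at most $t$. In
each group, compute the disjunctions of all subsets, with at most one
gate per subset. Each required disjunction then combines one wire from
each group.
\end{proof}

A round of iteration costs $m$ gates and may change only one unknown. A
sequential program avoids this waste by following pointers from the
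unknown that changed. In a circuit, the pointers form a fixed table of
$O(m\log m)$ bits, which Lemma~\ref{lem:table} lets us consult with
$O(m)$ gates. That is the price of a whole round, so nothing is gained
yet. The gain comes from making $\Theta(\log\log m)$ \emph{dependent}
lookups for the price of one. For every gate, we record a few address
bits of each nearby gate. These bits pick out a small fraction of the
table that contains the whole neighborhood, and pointers can be followed
cheaply within that fraction.

The second construction moves selected values into a smaller array.

\begin{lemma}\label{lem:conc}
For every $M$, there is a circuit of size $O(M)$, called a
\emph{concentrator}, with $M$ data inputs, $O(M)$ control inputs, and
$M$ outputs, and with this property: for any $q$ of the data inputs,
some setting of the controls copies them, in some order, to the first
$q$ outputs. The circuit and the setting can be found in polynomial
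time.
\end{lemma}
\begin{proof}
There are acyclic graphs with $M$ inputs, $M$ outputs, and $O(M)$ edges
in which any $q$ inputs are joined to any $q$ outputs by $q$
vertex-disjoint paths~\cite{Valiant}, and they can be built in
polynomial time~\cite{GG}. Give each edge a control bit. Let each vertex
other than an input compute the disjunction of the values on its enabled
incoming edges. Enable just the edges of the disjoint paths, which are
found by a maximum flow computation.
\end{proof}

For systems with little feedback, we lay the gates out on a line. A head
evaluates them from left to right, and walks back whenever it changes an
unknown that has already been read. Each unknown changes at most once,
so the walk is short. We turn the walk into a circuit in the manner of
Pippenger and Fischer~\cite{PF}. Unlike a Turing machine, our head needs
operands from far away, and Lemma~\ref{lem:conc} delivers them.

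\section{The theorem}

A \emph{system} consists of $n$ equations
\[
  x_i = f_i(x_1,\ldots,x_n) \qquad (1\leq i\leq n).
\]
Each $f_i$ is given by its own circuit of $s_i\geq1$ gates, the last of
which is the output. The inputs of these circuits are unknowns and
\emph{parameters}; we treat constants as parameters with a known value.
We require each $f_i$ to be monotonic in the unknowns for every value of
the parameters. The \emph{size} of the system is $m=s_1+\cdots+s_n$, and
we assume $m\geq4$. The system is \emph{positive} if every gate is
$\wedge$ or $\vee$. A \emph{closed form} is a circuit that maps the
parameters to the least fixpoint of $F=(f_1,\ldots,f_n)$.

We say that $i$ \emph{reads} $j$ if $x_j$ is an operand in the circuit
for $f_i$. The \emph{dependency graph} has an edge $i\to j$ for each
such pair. The \emph{width} of the numbering of the equations is
\[
  \max_i\ \bigl|\{\, j>i : \mbox{some $i'\leq i$ reads $j$} \,\}\bigr| .
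\]
The least width over all numberings is the directed vertex separation
number of the dependency graph, which equals its directed
pathwidth~\cite{YC}.

Component $i$ of the Pruned Closed Form is $g_{\emptyset,i}$, where
$g_{S,i}$ is $0$ if $i\in S$, and otherwise is $f_i$ applied to the
expressions $g_{S\cup\{i\},j}$ for the $j$ that $i$ reads. Written as a
tree, $g_{\emptyset,i}$ has one application for each simple path that
starts at $i$, counting the path with no edges. Let $P$ be the largest
of these $n$ numbers.

\begin{theorem}\label{thm:main}
Consider a system of size $m$.
\begin{enumerate}
\item[(a)] If it is positive, it has a closed form of size
  $O(m^2/\log\log m)$.
\item[(b)] If it has a numbering of width $k$, it has a closed form of
  size $O((k+1)\,m\log^2 m)$.
\item[(c)] It has a closed form of size $O(m\log^3 m\,\log 2P)$.
\end{enumerate}
The closed form in (a) can be constructed in polynomial time, and so can
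the one in (b) if the numbering is given.
\end{theorem}

\begin{corollary}\label{cor:graphs}
Ignore the directions of the edges of the dependency graph. If the graph
has treewidth $\tau$, the system has a closed form of size
$O((\tau+1)\,m\log^3 m)$. If the graph is planar, the system has one of
size $O(m\sqrt n\,\log^2 m)$.
\end{corollary}

\begin{corollary}\label{cor:unint}
Fix $d$. Let $f_1,\ldots,f_n$, with $n\geq4$, be uninterpreted function
symbols, each applied to at most $d$ given unknowns. There is an
expression that equals the least fixpoint under every monotonic
interpretation and has at most $2^d$ applications of each $f_i$ and
$O(n^2/\log\log n)$ further gates. The number of further gates can also
be made to meet any of the other bounds above, with $n$ in place of $m$.
\end{corollary}

\section{Proof}
\setcounter{subsection}{-1}

We prove three groups of lemmas, one for each part of the theorem, and
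then put them together.

\subsection{Several rounds for the price of one}\label{sec:a}

In this subsection, the system is positive. Give every gate an unknown
of its own. Where an unknown has more than two readers, let them read it
through a binary tree of copies, each with an equation of the form
$y=z\vee z$. In any fixpoint, the new unknowns are monotonic functions
of the old ones. Hence the fixpoints of the two systems correspond, and
so do the least fixpoints. We now have $N$ unknowns, with
$m\leq N\leq 3m$. Each is the $\wedge$ or $\vee$ of two operands and has
at most two readers.

We call these unknowns \emph{vertices}, identify a valuation with its
set of true vertices, and write $F$ for the function of the new system.
A circuit represents a set by its $N$-bit characteristic vector. Two
vertices are \emph{neighbors} if one reads the other. Let $B(v,\rho)$ be
the set of vertices within distance $\rho$ of $v$ in this undirected
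graph. Degrees are at most $4$, so $|B(v,\rho)|<2\cdot3^\rho$. Put
\[
  r=\lfloor(\log\log N)/26\rfloor, \qquad \beta=\lceil\log N\rceil^2,
\]
and assume that $N$ is large enough for $r\geq1$.

Color the vertices greedily so that distinct vertices within distance
$8r$ have distinct colors. Since $8\log3<13$, the number of colors is
\[
  \chi\leq2\cdot3^{8r}\leq2\sqrt{\log N}.
\]
Every ball $B(v,4r)$ has at most one vertex of each color. Distribute
the $N_c$ vertices of color $c$ over $\beta$ \emph{buckets}, each with
$M_c=\lceil N_c/\beta\rceil$ places. Every vertex then has its own
\emph{slot} $(c,b,q)$, consisting of a color, a bucket, and a place.
Some slots may be empty. Let $M=\sum_c M_c$, so that
$M\leq N/\beta+\chi$.

The \emph{type} of a vertex $v$ says, for each color, whether $B(v,4r)$
has a vertex $u$ of that color. If it does, the type also gives:
\begin{itemize}
\item the bucket of $u$, and whether $u$ is a $\wedge$ or a $\vee$;
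\item for each of the two operands of $u$, its color if it is a vertex
  of the ball, and otherwise whether it is a parameter or a vertex
  outside the ball.
\end{itemize}
The type does not give the place of $u$ in its bucket. The number of
types is at most
\[
  \bigl(1+2\beta(\chi+2)^2\bigr)^{\chi}
  = 2^{O(\sqrt{\log N}\,\log\log N)} = O(\sqrt N).
\]
From the set $\{v\}$, at most $N$ gates compute one \emph{type wire} for
each type that occurs, true just for the type of $v$: take the
disjunction of the bits of the vertices of that type.

\begin{lemma}\label{lem:ball}
For each $\rho\leq4r$, there is a circuit of size $O(N)$ that maps
$\{v\}$ to $B(v,\rho)$, for every vertex $v$.
\end{lemma}
\begin{proof}
Name the vertices $1,\ldots,N$ in binary. The \emph{record} of an
occupied slot consists of the name of its vertex and the names of that
vertex's neighbors, padded with zeros to five names. The record of an
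empty slot is all zeros. The circuit has four stages.

\Step{Selecting buckets}
For each color $c$, let $b_c$ be the bucket that the type of $v$ gives
for $c$, or the first bucket if it gives none. Compute wires
$\sel_{c,b}$ that are true just when $b=b_c$. Each is a disjunction of
type wires, so this takes $N+O(\chi\beta\sqrt N)=O(N)$ gates.

\Step{Loading records}
The \emph{cache} has $M$ entries $(c,q)$, and entry $(c,q)$ is to hold
the record of slot $(c,b_c,q)$. Every vertex of $B(v,4r)$ thus appears
in the cache. Each bit of entry $(c,q)$ is the disjunction of
$\sel_{c,b}$ over a fixed set of buckets $b$. Apply
Lemma~\ref{lem:table} to each color, with $t=\lfloor(\log N)/2\rfloor$
and $A=O(M_c\log N)$. The number of gates is
\[\begin{array}{cl}
  & \sum_c \lceil\beta/t\rceil\,\bigl(2^t+O(M_c\log N)\bigr)
\hint{=}{$\lceil\beta/t\rceil=O(\log N)$ and $2^t\leq\sqrt N$}
  O(\chi\sqrt N\log N+M\log^2N)
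\hint{=}{$M\leq N/\beta+\chi$ and $\chi\leq2\sqrt{\log N}$}
  O(N).
\end{array}\]

\Step{Searching the cache}
Give each entry a mark bit. At first, mark $(c,q)$ if $v$ has slot
$(c,b,q)$ for some $b$. This takes at most $N$ gates, and it marks just
the entry that holds $v$. Then do the following $\rho$ times. For each
color, take the bitwise disjunction of the marked records of that color.
Additionally mark every entry whose own name is nonzero and equals one
of the $4\chi$ neighbor names so obtained.

We claim that after $j\leq\rho$ repetitions, the marked entries are
exactly those of $B(v,j)$. Suppose this holds for some $j<\rho$. Then at
most one entry of each color is marked, so the disjunctions yield
exactly the records of $B(v,j)$, and zero records for the other colors.
All neighbors of these vertices are in the cache, so the claim holds for
$j+1$. One repetition takes $O(\chi M\log N)$ gates, and
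$r\chi M\log N=O(N)$.

\Step{Reading off the ball}
The vertex with slot $(c,b,q)$ is in $B(v,\rho)$ just when $\sel_{c,b}$
is true and $(c,q)$ is marked. This takes $N$ gates.
\end{proof}

\begin{lemma}\label{lem:local}
There is a circuit of size $O(N)$ that maps $\{v\}$, a set $X$ of
vertices, and the parameters to $F^r(X)\cap B(v,3r)$.
\end{lemma}
\begin{proof}
Compute $B(v,4r)$ and $B(v,3r)$ by Lemma~\ref{lem:ball}. Associate three
bits with every vertex $u$: whether $u\in X$, and the values of its two
operands if they are parameters ($0$ if they are not). Conjoin these
bits with the bit for $u\in B(v,4r)$, and take disjunctions over each
color. With $O(N)$ gates, we have the three bits of every vertex of the
ball, indexed by color.

The type of $v$ describes the equations of the ball in terms of colors.
For each type, build a circuit of at most $r\chi$ gates that iterates
those equations $r$ times from the gathered bits, using $0$ for vertices
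outside the ball. Select among the results with the type wires. This
takes $N+O(r\chi\sqrt N)=O(N)$ gates.

After $j\leq r$ iterations, the computed values agree with $F^j(X)$ on
$B(v,4r-j)$. This follows by induction on $j$, because the neighbors of
a vertex of $B(v,4r-j-1)$ lie in $B(v,4r-j)$. The output for a vertex
$u$ is therefore the final value for the color of $u$, conjoined with
the bit for $u\in B(v,3r)$.
\end{proof}

Changes may occur in many places at once, so we must bound the number of
balls needed. Let $X_t=F^t(\emptyset)$ and
$\Delta_t=X_t\setminus X_{t-1}$. The sets $X_t$ increase to the least
fixpoint.

\begin{lemma}\label{lem:charge}
Let $j\geq1$.
\begin{enumerate}
\item[(i)] Every vertex of $X_{(j+1)r}\setminus X_{jr}$ is within
  distance $r$ of a vertex of $\Delta_{jr+1}$.
\item[(ii)] If the vertices of $C\subseteq\Delta_{jr+1}$ are pairwise
  more than $2r$ apart, then $r\,|C|\leq|X_{jr}\setminus X_{(j-1)r}|$.
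\end{enumerate}
\end{lemma}
\begin{proof}
If $u\in\Delta_t$ and $t\geq2$, then the right-hand side for $u$ has
different values at $X_{t-1}$ and $X_{t-2}$. So $u$ has a neighbor in
$\Delta_{t-1}$. Repeating this step gives (i). It also gives, for each
$v\in C$, one vertex of $B(v,r)$ in each of
$\Delta_{jr},\ldots,\Delta_{(j-1)r+1}$. The balls $B(v,r)$ for $v\in C$
are disjoint, which gives (ii).
\end{proof}

\begin{lemma}\label{lem:program}
The following program ends with $Y$ equal to the least fixpoint.
\[\begin{array}{l}
X:=X_r;\quad Y:=X_r;\quad Q:=\emptyset\\
\mathbf{repeat}\ \lfloor N/r\rfloor+1\ \mathbf{times}\\
\qquad\mathbf{if}\ Q=\emptyset\ \mathbf{then}\\
\qquad\qquad X:=Y;\quad Q:=F(X)\setminus X\\
\qquad\mathbf{if}\ Q\neq\emptyset\ \mathbf{then}\\
\qquad\qquad v:=\min Q;\quad
  Y:=Y\cup\bigl(F^r(X)\cap B(v,3r)\bigr);\quad
  Q:=Q\setminus B(v,2r)
\end{array}\]
\end{lemma}
\begin{proof}
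Call an execution of the first branch a \emph{restart}, and call a
vertex chosen in the second branch a \emph{center}. We show by induction
that $Y=X_{jr}$ at the $j$th restart. This is clear for $j=1$.

The $j$th restart sets $X=X_{jr}$ and $Q=\Delta_{jr+1}$. By the next
restart, $Q$ is empty, so every vertex of $\Delta_{jr+1}$ is within
distance $2r$ of a center chosen in between. By
Lemma~\ref{lem:charge}(i), every vertex of $X_{(j+1)r}\setminus X_{jr}$
is within distance $3r$ of such a center, and has therefore been added
to $Y$. Nothing outside $F^r(X)=X_{(j+1)r}$ has been added. This
completes the induction.

The centers chosen after the $j$th restart and before any later one lie
in $\Delta_{jr+1}$ and are pairwise more than $2r$ apart. Hence
\[\begin{array}{cl}
  & \mbox{the total number of centers}
\hint{\leq}{Lemma~\ref{lem:charge}(ii), for each $j$}
  \sum_{j\geq1}|X_{jr}\setminus X_{(j-1)r}|\,/\,r
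\hint{\leq}{these sets are disjoint}
  N/r.
\end{array}\]
So some iteration chooses no center. In that iteration, a restart finds
$\Delta_{jr+1}$ empty. Then $Y=X_{jr}$ is the least fixpoint, and later
iterations change nothing.
\end{proof}

\subsection{A walk along the equations}

We return to an arbitrary system, with a numbering of width $k$. Place
its gates in \emph{cells} $0,\ldots,m-1$: first the gates of $f_1$ in
their order of evaluation, then those of $f_2$, and so on. Each cell
holds a bit, initially $0$. The last cell of $f_j$ represents $x_j$, and
an operand $x_j$ refers to that cell. For a cell $c$, let $\ret(c)$ be
the minimum of $c+1$ and all cells that have $c$ as an operand. Thus
$\ret(c)=c+1$ unless $c$ represents an unknown.

The \emph{walk} has a head position $h$ and a target $t$, both initially
$0$. It maintains $0\leq t\leq h\leq m$. One step is as follows.
\begin{itemize}
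\item If $t<h$, decrease $h$ by $1$.
\item If $t=h<m$, evaluate the gate of cell $h$ and store the result
  there. Set $t$ to $\ret(h)$ if the stored bit changed, and to $h+1$ if
  it did not. Then set $h$ to $\max(h,t)$.
\item If $t=h=m$, do nothing.
\end{itemize}
The head moves by at most one cell in each step.

\begin{lemma}\label{lem:walk}
After $(2k+4)\,m$ or more steps, the cells that represent the unknowns
hold the least fixpoint.
\end{lemma}
\begin{proof}
Call a cell \emph{consistent} if it holds the result of its gate on the
present values of its operands. Every cell to the left of $t$ is
consistent. Indeed, a change to cell $h$ can only harm the cells that
have $h$ as an operand, and none of these is to the left of $\ret(h)$.

Let $x$ be the present values of the unknowns, and let $\mu$ be the
least fixpoint. When the last cell of $f_i$ is evaluated, the other
cells of $f_i$ are consistent, so the step performs $x_i:=f_i(x)$.
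Suppose $x\leq F(x)$ and $x\leq\mu$, as holds initially. Then the new
tuple $x'$ satisfies
\[
  x\leq x'\leq F(x)\leq F(x') \qquad\mbox{and}\qquad
  x'\leq F(x)\leq F(\mu)=\mu .
\]
So both inequalities are invariant, and each unknown changes at most
once. If $t=m$, all cells are consistent. Then $x$ is a fixpoint below
$\mu$, so $x=\mu$.

It remains to count the steps taken before $t=m$. Only a change of an
unknown $x_j$ makes the head move left, and it moves no farther than the
first equation that reads $j$. Therefore
\[\begin{array}{cl}
  & \mbox{the number of left moves}
\hint{\leq}{each unknown changes at most once}
  \sum_j\ \sum\,\{\,s_i : i\leq j\mbox{ and some $i'\leq i$ reads $j$}\,\}
\hint{=}{exchange the summations over $j$ and $i$}
  \sum_i s_i\cdot|\{\,j\geq i : \mbox{some $i'\leq i$ reads $j$}\,\}|
\hint{\leq}{the width is $k$}
  (k+1)\,m.
\end{array}\]
The right moves outnumber the left moves by at most $m$. A step that
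does not move the head changes an unknown, so there are at most
$n\leq m$ such steps. The total is at most $(2k+4)\,m$.
\end{proof}

\begin{lemma}\label{lem:sim}
Let $L$ be least with $2^L>m$. There is a circuit of size $O(m\log^2m)$
that maps the parameters and a state of the walk to the state $2^L$
steps later.
\end{lemma}
\begin{proof}
Put dummy cells, with value $0$ and no operands, at all other integer
positions. For $0\leq\ell\leq L$, \emph{block} $(\ell,a)$ consists of
the cells $a2^\ell,\ldots,(a+1)2^\ell-1$. For $\ell>0$, its
\emph{children} are $(\ell-1,2a)$ and $(\ell-1,2a+1)$. Its
\emph{vicinity} is the union of the five blocks
$(\ell,a-2),\ldots,(\ell,a+2)$. An operand of one of its cells is
\emph{remote} for the block if it is a parameter or a cell outside the
vicinity. The block has at most $2^{\ell+1}$ remote operands.

\Step{Buffers}
A \emph{buffer} for a block of level $\ell$ is an array of $2^{\ell+1}$
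bits in which each remote operand has an assigned position. The buffer
is \emph{current} if these positions hold the present values of the
operands. We assign the positions once and for all, from level $L$
downward, starting with an arbitrary assignment at level $L$.

Take a block of level $\ell>0$ and one of its children. A remote operand
of the child either is remote for the parent or lies in the parent's
vicinity. Feed the parent's buffer and the values of its vicinity into a
concentrator with $7\cdot2^\ell$ data inputs, using the same
concentrator for all blocks of the level. By Lemma~\ref{lem:conc}, some
setting of the controls moves the child's remote operands into the first
$2^\ell$ outputs. Fix such a setting, and let it define the positions in
the child's buffer. With this setting, the concentrator turns a current
buffer for the parent and the present values of its vicinity into a
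current buffer for the child.

\Step{Descriptions}
The \emph{description} of a one-cell block gives the gate of the cell,
its value of $\ret$, and, for each operand, which of the two buffer
positions or five vicinity cells holds it. For a dummy cell these fields
are arbitrary. The description of a larger block consists of the control
settings for its two children and the descriptions of those children. At
level $\ell$, all descriptions have the same layout and length
$D_\ell$, where $D_0=O(\log m)$ and $D_\ell=2D_{\ell-1}+O(2^\ell)$. Thus
$D_\ell=O(2^\ell\log m)$.

\Step{The recursion}
We build one circuit $R_\ell$ for each level. Writing
$a=\lfloor h/2^\ell\rfloor$, its inputs are:
\begin{itemize}
\item $h$ and $t$, in binary;
\item the values of the seven blocks $(\ell,a-3),\ldots,(\ell,a+3)$;
\item the descriptions of, and current buffers for, the three middle
  blocks $(\ell,a-1)$, $(\ell,a)$, and $(\ell,a+1)$.
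\end{itemize}
Its outputs are $h$, $t$, and the values of the same seven blocks after
$2^\ell$ steps. The circuit $R_0$ performs one step and has $O(\log m)$
gates.

Let $\ell>0$. During the $2^\ell$ steps, the head stays within the three
middle blocks, so only their cells change. These cells lie in the
vicinity of each of the three blocks. Hence the three buffers remain
current throughout.

Divide the steps into two halves. At the start of either half, the head
has moved at most $2^{\ell-1}$ cells, so it is in a block $(\ell-1,a')$
with $2a-1\leq a'\leq2a+2$. The blocks $(\ell-1,a'-1)$, $(\ell-1,a')$,
and $(\ell-1,a'+1)$ are then among the six children of the middle
blocks. The blocks $(\ell-1,a'-3),\ldots,(\ell-1,a'+3)$ lie within the
seven given blocks, as do the vicinities of the middle blocks.

For each half, $R_\ell$ first computes current buffers for the six
children, with six concentrators whose controls are taken from the
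descriptions. It next computes $a'-2a$, which has four possible values,
and uses it to select the inputs for a copy of $R_{\ell-1}$. Finally, it
uses the same number to write the values returned by that copy back into
the seven blocks. Each selected bit costs $O(1)$ gates, so
\[
  |R_\ell|\leq2\,|R_{\ell-1}|+O(2^\ell\log m),
  \qquad\mbox{and hence}\qquad |R_L|=O(m\log^2m).
\]
At level $L$, we always have $a=0$. The descriptions are then constants,
and the only remote operands are parameters. So $R_L$ is the required
circuit.
\end{proof}

\subsection{Numberings of small width}

Call a set of vertices of a directed graph \emph{strong} if it is
nonempty and induces a strongly connected subgraph. A \emph{separator}
of a strong set $U$ is a set $Z\subseteq U$ such that every strong
subset of $U\setminus Z$ has at most $2|U|/3$ vertices. The next lemma
is the usual nested dissection argument.

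\begin{lemma}\label{lem:order}
Let $\sigma$ be nondecreasing, and suppose that every strong set $U$ of
the dependency graph has a separator of size at most $\sigma(|U|)$. Then
there is a numbering of width at most $w(n)$, where $w(u)=0$ for $u<1$
and $w(u)=\sigma(u)+w(2u/3)$ for $u\geq1$.
\end{lemma}
\begin{proof}
We show that an induced subgraph whose strong sets have at most $u$
vertices has a numbering of width at most $w(u)$, by induction on its
number of vertices. The empty graph is trivial. Otherwise, list the
strongly connected components so that each reads only itself and earlier
ones. The width is then the largest width of a component. Within a
component $U$ with separator $Z$, which is necessarily nonempty, number
$U\setminus Z$ by the induction hypothesis and put $Z$ last. This gives
width at most $|Z|+w(2u/3)\leq w(u)$.
\end{proof}

The last lemma connects separators with the Pruned Closed Form.

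\begin{lemma}\label{lem:paths}
Every strong set $U$ of the dependency graph has a separator of size at
most $1+\log P$.
\end{lemma}
\begin{proof}
We work in the subgraph induced by $U$. Call a strong set \emph{big} if
it has more than $|U|/2$ vertices. Any two big sets meet, so their union
is big.

We grow a simple path $v_0,v_1,\ldots$ from an arbitrary vertex, and
write $S_j=\{v_0,\ldots,v_j\}$. If no big set avoids $S_j$, we stop.
Otherwise, let $K_j$ be the largest big set that avoids $S_j$; thus
$K_j\subseteq K_{j-1}$ for $j>0$. Call a vertex $y\notin S_j$
\emph{useful at $j$} if $v_j\to y$ is an edge and some path from $y$ to
$K_j$, possibly with no edges, avoids $S_j$.

A useful vertex exists. For $j=0$, there is a path from $v_0$ to $K_0$
because $U$ is strong. For $j>0$, the vertex $v_j$ will have been chosen
useful at $j-1$, and $K_{j-1}$ is strong, so there is a path from $v_j$
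to $K_j$ that avoids $S_{j-1}$. In both cases, the second vertex of a
shortest such path is useful at $j$.

Among the useful vertices, choose $v_{j+1}$ to minimize the number of
simple paths that begin with $v_0,\ldots,v_{j+1}$. Call $v_j$ a
\emph{fork} if at least two vertices are useful at $j$. The number of
simple paths that begin with our path is initially at most $P$ and is
always at least $1$. It never increases, and it is at least halved at
each fork. So there are at most $\log P$ forks.

Let $v_q$ be the vertex at which we stop, and let $Z$ consist of $v_q$
and the forks. We claim that no big set avoids $Z$, which proves the
lemma. Suppose that $D$ is one. Since we stopped, $D$ meets $S_q$. As
$v_q\notin D$, we have $q\geq1$, and $D$ also meets the big set
$K_{q-1}$. Take a path within $D$ from $S_q$ to $K_{q-1}$, and let $v_j$
be its last vertex in $S_q$. Then $j<q$, so $v_j\notin K_{q-1}$, and
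$v_j$ has a successor $y$ on this path. From $y$ onward, the path avoids
$S_q$ and ends in $K_{q-1}\subseteq K_j$. So $y$ is useful at $j$ and
differs from $v_{j+1}$. Hence $v_j$ is a fork, contrary to
$D\cap Z=\emptyset$.
\end{proof}

\subsection{The theorem and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), transform the system as in Section~\ref{sec:a}. If $r=0$, then
$N$ is bounded by a constant, and plain iteration will do. Otherwise,
unroll the program of Lemma~\ref{lem:program}, implementing each
conditional by computing its branch and selecting between the old and
new values. Computing $X_r$ takes $rN$ gates. Testing $Q$ for emptiness,
applying $F$, computing $\{\min Q\}$ by prefix disjunctions, and the set
operations take $O(N)$ gates each. So do the two remaining operations,
by Lemmas~\ref{lem:ball} and~\ref{lem:local}. The size is
\[
  rN+(\lfloor N/r\rfloor+1)\cdot O(N)=O(N^2/r)=O(m^2/\log\log m).
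\]

For (b), compose $2k+4$ copies of the circuit of Lemma~\ref{lem:sim},
starting from the initial state. They perform more than $(2k+4)\,m$
steps, which suffices by Lemma~\ref{lem:walk}.

Both constructions take polynomial time. The first needs only a greedy
coloring and the types of the $N$ vertices. The second needs control
settings for $O(m)$ blocks.

For (c), Lemmas~\ref{lem:order} and~\ref{lem:paths} give a numbering of
width at most $(1+\log P)(1+\log_{3/2}n)$. Apply (b), and use $n\leq m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graphs}]
Both hypotheses pass to subgraphs. A graph with $u$ vertices can be
split into components of at most $2u/3$ vertices by removing at most
$\tau+1$ vertices if its treewidth is at most $\tau$~\cite{RS}, and at
most $\sqrt{8u}$ vertices if it is planar~\cite{LT}.
Lemma~\ref{lem:order} gives width $O((\tau+1)\log2n)$ in the first case
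and $O(\sqrt n)$ in the second. Apply Theorem~\ref{thm:main}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unint}]
Let $A_i$ be the set of indices of the arguments of $f_i$. For
$S\subseteq A_i$, let $p_{i,S}$ be $f_i$ applied to $1$ at the indices
in $S$ and to $0$ at the others. Under every monotonic interpretation,
\[
  f_i(x)=\bigvee_{S\subseteq A_i}
         \Bigl(p_{i,S}\wedge\bigwedge_{j\in S}x_j\Bigr).
\]
With the $p_{i,S}$ as parameters, this is a positive system of size
$\Theta(n)$ with the same dependency graph. Take a closed form for it,
and bind each parameter to the application that it stands for.
\end{proof}

\section{Related Work and Acknowledgments}

The problem and the Pruned Closed Form come from Kuncak and
Leino~\cite{KL}. Quadratic unrolling is also the conversion used in
circuit complexity, for example by Cavalar and Oliveira~\cite{CO}.
Neiroukh, Edwards, and Song~\cite{NES} give a practical method for
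removing cycles from hardware. Janhunen~\cite{Janhunen} gives nearly
linear SAT encodings of least fixpoints, but these have existentially
quantified auxiliary variables and are not closed forms.

The closest results to Corollary~\ref{cor:graphs} that we know aim to
keep the treewidth of the output small, which we do not attempt.
Amarilli, Bourhis, Monet, and Senellart~\cite{ABMS} remove cycles with a
bound that is linear in the size of the circuit but at least exponential
in its treewidth. This is better than our bound for constant treewidth,
whereas ours grows only linearly with the treewidth. Eiter, Hecher, and
Kiesel~\cite{EHK} unfold the equations along a fixed sequence derived
from the dependency graph. Eppstein~\cite{Eppstein} proves nearly
quadratic lower bounds for fixed sequences in the related setting of
shortest paths on sparse graphs. Our closed forms are not fixed
sequences, since the order of evaluation depends on the parameters.

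Heath~\cite{Heath} shows that cyclic circuits simulate random access
machines with polylogarithmic overhead. A cyclic circuit becomes a
positive system when each wire is given two unknowns, meaning ``known to
be $0$'' and ``known to be $1$''. A bound $O(m^{2-\varepsilon})$ in
Theorem~\ref{thm:main}(a) would therefore lower the exponent $2$ in the
simulation of such machines by acyclic circuits. To our knowledge, that
problem is open, and our gain is too small to affect it.

Besides the constructions of Section~1, we have borrowed several ideas.
The walk is a chaotic iteration, and Lemma~\ref{lem:walk} is close to
Bourdoncle's bound~\cite{Bourdoncle} in terms of the nesting depth of
loops. That bound counts the steps of an adaptive algorithm, and does
not by itself give an expression. The recursion in Lemma~\ref{lem:sim}
follows Pippenger and Fischer~\cite{PF}. Passing descriptions as data
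follows Valiant's universal circuits~\cite{Universal}, and the division
into near and remote operands is modeled on the fast multipole
method~\cite{GR}. Uhlig~\cite{Uhlig} and Holmgren and Rothblum~\cite{HR}
make many lookups for the price of one when all addresses are known in
advance; in Lemma~\ref{lem:ball}, each address depends on an earlier
lookup. Finally, the proof of Lemma~\ref{lem:paths} was suggested by the
entanglement game of Berwanger and Gr\"adel~\cite{BG}.

\end{document}
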